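\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tbx}{\tilde{\mathbf{x}}}
\newcommand{\tbv}{\tilde{\mathbf{v}}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\normed}[1]{\lVert #1\rVert}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Transferable Graph Neural Networks:\\
A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Hayhoe, Riess, Preciado and Ribeiro,
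which bounds by $CLf^L\epsilon+\cO(\epsilon^2)$ the error of moving a
graph neural network (GNN) with $L$ layers, $f$ features and
$C$-integral Lipschitz filters between $\epsilon$-spectrally similar
graphs. The theorem cannot be proved in full as printed, because it
fails on a graph with three nodes. We give a short proof of the bound
multiplied by $\sqrt{r/f}$, where $r$ is the smaller of the filter
order and the number of nodes. The proof consists of one exact
identity, a rank count and an induction over layers. It recovers the
printed bound, with its constant, whenever there are at least as many
features as the filter order. We then show that $\sqrt r$ can be
lowered to $\cO(\log r)$ and, at every depth and width, no further.
\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) process data on the nodes of a graph by
alternating polynomials in a graph matrix with pointwise
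nonlinearities \cite{gama}. The learned coefficients make sense on any
graph, so it is natural to ask how far the output moves when one graph
is exchanged for a similar one. An architecture whose output moves
little is called transferable.

Three lines of work bear on this question. The first bounds each power
of the graph matrix separately \cite{levie,kenlay,krishnagopal}. For
$\epsilon$-spectrally similar matrices of norm at most $b$, a filter
with coefficients $h_k$ then moves by at most
$\epsilon\sum_k k|h_k|b^k$ \cite[Theorem~1]{krishnagopal}. This sum
ignores cancellation, and for Chebyshev filters it is exponential in
the order. The second line uses the integral Lipschitz constant $C$ of
the filters. Gama, Bruna and Ribeiro \cite{gama} obtain such a bound
for relative perturbations, with a factor that can grow like $\sqrt n$
on $n$ nodes. Hayhoe, Riess, Preciado and Ribeiro
\cite[Theorem~1]{hayhoe} state one for spectrally similar graphs with
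no such factor,\footnote{All references are to the 2022 preprint. A
conference version appeared later \cite{hayhoeLoG}.}
\begin{equation}\label{eq:claim}
 \normed{\Phi(\cdot;S)-\Phi(\cdot;\tS)}_\cP
 \le CLf^L\epsilon+\cO(\epsilon^2).
\end{equation}
The third line belongs to operator theory, where it has been known
since the work of Farforovskaya that a Lipschitz function of a scalar
need not be Lipschitz as a function of an operator. For additive
perturbations of $n\times n$ matrices, the worst loss has order
$\log n$ \cite{np,ap}.

The same phenomenon affects \eqref{eq:claim}. Its proof in
\cite{hayhoe} passes from $\tS\preceq(1+\epsilon)S$ to
$\sum_kh_k\tS^k\preceq\sum_kh_k(1+\epsilon)^kS^k$. This step is
invalid, since squaring does not preserve the semi-definite order and
the $h_k$ may be negative. We show that \eqref{eq:claim} itself is
false in general, so we do not prove it in its printed generality.

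What we prove is \eqref{eq:claim} multiplied by $\sqrt{r/f}$, where
$r=\min\{n,K\}$ and $K$ is the filter order
(Theorem~\ref{thm:main}). Thus \eqref{eq:claim} is true whenever
$f\ge r$. For filters of bounded order, the conclusion of
\cite{hayhoe} that the error is bounded independently of the graph size
also survives. The key observation is that the difference of two
filters is governed by a matrix whose entries are at most $C$ and whose
rank is at most $r$. No expansion in $\epsilon$ and no eigenvector
perturbation theory is needed, and Appendices~\ref{app:filter}
and~\ref{app:gnn} contain the entire proof. Section~\ref{sec:tight} and
the remaining appendices show that a correction is unavoidable and that
its best possible order is $(\log r)/\sqrt f$.

The ingredients of the short proof are classical. Our identity is the
finite-dimensional Birman--Solomyak formula (see \cite{np}), scaled as
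in relative perturbation theory \cite{li}. The square-root-of-rank
bound for entrywise multipliers is known in another form \cite{lmss},
and the induction over layers follows \cite{gama,hayhoe}. We prove
each of these steps directly.

\section{Preliminaries}

\subsection{Graph Neural Networks}

A graph on $n$ nodes is represented by a symmetric positive
semi-definite matrix $S$, its \emph{graph shift operator} (GSO). The
Laplacian is the standard example. We write $\normed{\cdot}_2$ for the
Euclidean norm, and $\normed{\cdot}_{op}$, $\normed{\cdot}_F$,
$\normed{\cdot}_*$ for the operator norm, the Frobenius norm and the
sum of singular values. Throughout, $\cI\subset[0,\infty)$ is an
interval containing the spectra of the GSOs being
compared.\footnote{If the two spectral ranges are disjoint,
\cite{hayhoe} imposes \eqref{eq:IL} only on their union. That suffices
for Proposition~\ref{prop:filter} and Theorem~\ref{thm:main}, which use
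\eqref{eq:IL} only at pairs of eigenvalues.}

\begin{definition}[Graph filter]
Let $h(\lambda)=\sum_{k=0}^Kh_k\lambda^k$, with $1\le K\le\infty$,
converge on a neighborhood of $\cI$. The \emph{filter of order $K$}
with response $h$ is $H(S)=\sum_{k=0}^Kh_kS^k$.
\end{definition}

\begin{definition}[Graph neural network]
A GNN with $L$ layers and $f$ features maps an input
$\bx_0^1=\bx\in\R^n$ to $\Phi(\bx;S)=(\bx_L^1,\ldots,\bx_L^f)$ through
\[
 \bx_l^i=\sigma\Big(\sum_jH_l^{ij}(S)\bx_{l-1}^j\Big),
 \qquad 1\le i\le f.
\]
The pointwise map $\sigma$ is \emph{normalized Lipschitz} if
$|\sigma(s)-\sigma(t)|\le|s-t|$ and $\sigma(0)=0$.
\end{definition}

The condition $\sigma(0)=0$ is used, though not stated, in
\cite{hayhoe}. Remark~\ref{rem:sigmoid} treats the general case. For
the next definition, write
$h[\lambda,\mu]=(h(\lambda)-h(\mu))/(\lambda-\mu)$ for the divided
difference, with $h[\lambda,\lambda]=h'(\lambda)$.

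\begin{definition}[Integral Lipschitz \cite{gama}]
A filter is \emph{$C$-integral Lipschitz} if
\begin{equation}\label{eq:IL}
 \frac{\lambda+\mu}{2}\,\big|h[\lambda,\mu]\big|\le C
 \qquad\text{for all }\lambda,\mu\in\cI.
\end{equation}
\end{definition}

\subsection{Spectral similarity}

\begin{definition}[Spectral similarity \cite{st}]
For $0\le\epsilon<1$, the GSOs $S$ and $\tS$ are
\emph{$\epsilon$-spectrally similar} if
$(1-\epsilon)S\preceq\tS\preceq(1+\epsilon)S$.
\end{definition}

As in \cite{hayhoe}, we compare outputs on the worst unit input and
under the best labeling of the nodes:
\begin{align}
 \delta(S,\tS)&\coloneqq\max_{\bx\in\R^n,\ \normed{\bx}_2=1}
   \normed{\Phi(\bx;S)-\Phi(\bx;\tS)}_2,\notag\\
 \normed{\Phi(\cdot;S)&-\Phi(\cdot;\tS)}_\cP
   \coloneqq\min_{P\in\cP}\delta(S,P^\intercal\tS P),\label{eq:dist}
\end{align}
where $\cP$ is the set of permutation matrices.

\section{Transferability via spectral similarity}

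We begin with a single filter. From here on, put
\begin{equation}\label{eq:eta}
 r\coloneqq\min\{n,K\},\qquad
 \eta\coloneqq\frac{\sqrt r\,C\epsilon}{\sqrt{1-\epsilon}}.
\end{equation}

\begin{proposition}\label{prop:filter}
If $S$ and $\tS$ are $\epsilon$-spectrally similar, then every
$C$-integral Lipschitz filter of order $K$ satisfies
\[
 \normed{H(S)-H(\tS)}_{op}\le\eta.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:filter}.
\end{proof}

Carrying this estimate through the layers gives the main result.

\begin{theorem}\label{thm:main}
Let $S$ and $\tS$ be $\epsilon$-spectrally similar. Let $\Phi$ have $L$
layers, $f$ features and normalized Lipschitz nonlinearities. Suppose
its filters have order at most $K\le\infty$, are $C$-integral
Lipschitz, and satisfy $\normed{H_l^{ij}(S)}_{op}\le1$. Then, on any
unit input, each output feature changes by at most
$f^{L-1}((1+\eta)^L-1)$ when $S$ is replaced by $\tS$. Consequently,
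\begin{equation}\label{eq:main}
 \normed{\Phi(\cdot;S)-\Phi(\cdot;\tS)}_\cP
 \le\sqrt{\frac rf}\;CLf^L\epsilon+\cO(\epsilon^2)
\end{equation}
as $\epsilon\to0$, with an implied constant depending only on $C$, $L$,
$f$ and $r$. In particular, \eqref{eq:claim} holds if
$f\ge\min\{n,K\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gnn}.
\end{proof}

Since $r\le K$, the only design parameter needed beyond those in
\eqref{eq:claim} is the filter order. The bound can therefore still be
evaluated before training. For example, a network with $32$ features
and filters of order $5$ satisfies \eqref{eq:claim} on graphs of every
size.

\begin{remark}[Other norms]\label{rem:norms}
The appendix of \cite{hayhoe} departs from \eqref{eq:dist} by adding
the norms of the output features and by allowing several input
features. Our estimate for each output feature holds for any inputs
with $\sum_j\normed{\bx_0^j}_2\le1$. The summed error is then at most
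$\sqrt r\,CLf^L\epsilon+\cO(\epsilon^2)$. With this convention the
width does not absorb the extra factor, as
Theorem~\ref{thm:sharp}(b) shows.
\end{remark}

\begin{remark}[Sigmoids]\label{rem:sigmoid}
If $\sigma(0)\ne0$, the bounds of Theorem~\ref{thm:main} hold after
multiplication by $1+(L-1)|\sigma(0)|\sqrt n$; see
Appendix~\ref{app:gnn}. The factor $\sqrt n$ is needed. Take the
sigmoid, $L=2$, $f=1$, $h(\lambda)=\lambda$,
$S=\mathbf{1}\mathbf{1}^\intercal/n$, $\tS=(1-\epsilon)S$ and
$\bx\perp\mathbf 1$. Then $C=1$, and the two outputs are
$\sigma(1/2)\mathbf 1$ and $\sigma((1-\epsilon)/2)\mathbf 1$.
\end{remark}

\section{Transferability of Hyper-Graph Neural Networks}

The hypergraph networks of \cite{hayhoe} run GNNs in succession on
several graph representations of a hypergraph, such as the clique
expansion and the line graph, and pool in between. We take the pooling
maps to be the same for both hypergraphs, to act on each feature
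separately, to fix $0$, and to be $1$-Lipschitz in $\normed{\cdot}_2$.
The corrected form of \cite[Theorem~2]{hayhoe} is then as follows.

\begin{corollary}
Suppose the $i$th GNN satisfies the hypotheses of
Theorem~\ref{thm:main} with parameters $C,L_i,f_i,r_i,\epsilon_i$. Then
the output on a unit input changes by at most
\[
 \sum_i\sqrt{r_i}\,CL_i\epsilon_i\prod_jf_j^{L_j}
 +\cO\Big(\sum_i\epsilon_i^2\Big).
\]
\end{corollary}
\begin{proof}
Pooling increases neither the norm of a feature nor its error. Run the
induction of Appendix~\ref{app:gnn} with the values $f_i$ and $\eta_i$
that belong to each layer. The errors of the output features then sum
to at most $\prod_jf_j^{L_j}\big(\prod_i(1+\eta_i)^{L_i}-1\big)$.
\end{proof}

\section{Tightness of the transferability bound}\label{sec:tight}

\subsection{A counterexample on three nodes}

The bound \eqref{eq:claim} already fails for two steps of diffusion on
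a triangle.

\begin{proposition}\label{prop:triangle}
Let $L=f=1$ and $h(\lambda)=(1-\lambda/10)^2$, and let $\sigma(t)=t$ or
$\sigma(t)=|t|$. On $\cI=[0,12]$ this filter is integral Lipschitz with
$C=1/2$, and $0\le h\le h(0)=1$. There is a weighted triangle with
Laplacian $S$ such that, for every small $\epsilon>0$, some weighted
triangle has an $\epsilon$-spectrally similar Laplacian $\tS$, both
spectra lie in $\cI$, and
\[
 \normed{\Phi(\cdot;S)-\Phi(\cdot;\tS)}_\cP
 \ge0.52\,\epsilon-\cO(\epsilon^2).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:triangle}.
\end{proof}

Here \eqref{eq:claim} predicts at most $0.5\,\epsilon+\cO(\epsilon^2)$.
The graph $S$ and the network are fixed as $\epsilon\to0$, so no choice
of implied constant can account for the difference. The case
$\sigma(t)=t$ also refutes the filter bound
\cite[Proposition~1]{hayhoe}.

\subsection{The optimal correction}

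The excess in this example is small, but in general it is unbounded.
The next result determines how fast it grows.

\begin{theorem}\label{thm:sharp}
\emph{(a)} In \eqref{eq:eta}, and hence in
Proposition~\ref{prop:filter} and Theorem~\ref{thm:main}, the factor
$\sqrt r$ may be replaced by $1+24\ln r$.

\emph{(b)} For all integers $d,L,f\ge1$, there are a Laplacian $S$ of a
connected graph on $n=2^{d+1}$ nodes, a constant $C>0$, and a ReLU
network with $L$ layers, $f$ features and filter order $K=36n^4$, with
the following property. For every small $\epsilon>0$, there is a
Laplacian $\tS$ for which the hypotheses of Theorem~\ref{thm:main} hold
and, on some unit input, every output feature changes by at least
$\frac d{80}CLf^{L-1}\epsilon$. Moreover,
\[
 \normed{\Phi(\cdot;S)-\Phi(\cdot;\tS)}_\cP
 \ge\frac{d}{80\sqrt f}\;CLf^L\epsilon.
\]
\end{theorem}
\begin{proof}
See Appendices~\ref{app:log} and~\ref{app:cube}.
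\end{proof}

In part (b), $d$ is comparable to each of $\log n$, $\log K$ and
$\log r$. No absolute constant can therefore repair \eqref{eq:claim},
at any depth or width. Together, the two parts show that the number of
features needed to guarantee \eqref{eq:claim}, as a function of $r$,
has order $\log^2r$.

\appendix

\subsection{Transferability of filters}\label{app:filter}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
The matrices $S$ and $\tS$ have the same kernel, on which both filters
act as $h(0)$. Restricting to its orthogonal complement, we may assume
that both are invertible. Let $E=S^{-1/2}(S-\tS)\tS^{-1/2}$. By
spectral similarity,
\begin{align*}
 \normed{E}_{op}
 &\le\normed{S^{-1/2}(S-\tS)S^{-1/2}}_{op}
      \normed{S^{1/2}\tS^{-1/2}}_{op}\\
 &\le\epsilon/\sqrt{1-\epsilon}.
\end{align*}
Choose orthonormal eigenbases, $S\bv_i=\lambda_i\bv_i$ and
$\tS\tbv_j=\mu_j\tbv_j$, and set
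\begin{align*}
 E_{ij}&=\bv_i^\intercal E\tbv_j
   =\frac{\lambda_i-\mu_j}{\sqrt{\lambda_i\mu_j}}\,
     \bv_i^\intercal\tbv_j,\\
 N(\lambda,\mu)&=\sqrt{\lambda\mu}\;h[\lambda,\mu].
\end{align*}
Given unit vectors $\bx=\sum_ia_i\bv_i$ and $\by=\sum_jb_j\tbv_j$, let
$A_{ij}=a_iN(\lambda_i,\mu_j)b_j$. Then
\begin{align}
 \bx^\intercal\big(H(S)-H(\tS)\big)\by
 &=\sum_{i,j}a_ib_j\big(h(\lambda_i)-h(\mu_j)\big)
    \bv_i^\intercal\tbv_j\notag\\
 &=\sum_{i,j}A_{ij}E_{ij}
  \le\normed{A}_*\normed{E}_{op},\label{eq:key}
\end{align}
where the inequality follows from the singular value decomposition of
$A$.

Since $\sqrt{\lambda\mu}\le(\lambda+\mu)/2$, condition \eqref{eq:IL}
gives $|N|\le C$, and so $\normed{A}_F\le C$. If $K<\infty$, then
$h[\lambda,\mu]$ is a polynomial of degree less than $K$ in $\lambda$.
Every column of $A$ then lies in the span of the $K$ vectors
$(a_i\lambda_i^{k+1/2})_i$, $0\le k<K$. Hence $A$ has rank at most $r$,
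and the Cauchy--Schwarz inequality gives
$\normed{A}_*\le\sqrt r\,\normed{A}_F\le\sqrt r\,C$.
\end{proof}

\subsection{Transferability of GNNs}\label{app:gnn}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bx_l^i$ and $\tbx_l^i$ be the features computed with $S$ and
$\tS$ from a common input with $\sum_j\normed{\bx_0^j}_2\le1$. Since
$|\sigma(t)|\le|t|$, we have $\normed{\bx_l^i}_2\le f^{l-1}$ for
$l\ge1$. By Proposition~\ref{prop:filter}, every filter satisfies
$\normed{H(\tS)}_{op}\le1+\eta$, and so
\[
 \normed{H(\tS)\tbx-H(S)\bx}_2
 \le(1+\eta)\normed{\tbx-\bx}_2+\eta\normed{\bx}_2.
\]
Therefore $e_l=\max_i\normed{\tbx_l^i-\bx_l^i}_2$ obeys
\[
 e_1\le\eta,\qquad e_{l+1}\le f\big((1+\eta)e_l+\eta f^{l-1}\big).
\]
By induction, $e_l\le f^{l-1}((1+\eta)^l-1)$. Taking $P=I$ bounds
\eqref{eq:dist} by $\sqrt f\,e_L$, which gives \eqref{eq:main}.
\end{proof}

For Remark~\ref{rem:sigmoid}, put $\beta=|\sigma(0)|\sqrt n$. Then
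$\normed{\sigma(\by)}_2\le\normed{\by}_2+\beta$, so
$\normed{\bx_l^i}_2\le f^{l-1}(1+l\beta)$. The recursion above now
holds for $e_l/(1+(L-1)\beta)$.

\subsection{The counterexample}\label{app:triangle}

For both lower bounds we must first rule out any gain from relabeling.

\begin{lemma}\label{lem:perm}
Fix $\Phi$ and $S$. If $\tS$ is close enough to $S$, then $P=I$ attains
the minimum in \eqref{eq:dist}.
\end{lemma}
\begin{proof}
The function $\delta$ is a continuous pseudometric. Since
$\Phi(\bx;P^\intercal SP)=P^\intercal\Phi(P\bx;S)$, it is unchanged
when both arguments are relabeled by the same $P$. If
$\delta(S,P^\intercal SP)>0$, continuity shows that $P$ is worse than
$I$ for $\tS$ near $S$. Otherwise,
\[
 \delta(S,P^\intercal\tS P)
 =\delta(P^\intercal SP,P^\intercal\tS P)=\delta(S,\tS).
\]
As $\cP$ is finite, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:triangle}]
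With $t=(\lambda+\mu)/2$, the left side of \eqref{eq:IL} equals
$t|10-t|/50$, whose maximum on $[0,12]$ is $1/2$.

Let $S$ be the Laplacian of the triangle with weights
$w_{12}=w_{13}=4$ and $w_{23}=1/2$. Let $V$ have columns
$(0,1,-1)^\intercal/\sqrt2$ and $(2,-1,-1)^\intercal/\sqrt6$, and put
\[
 \Lambda=\begin{pmatrix}5&0\\0&12\end{pmatrix},\qquad
 \Delta=\begin{pmatrix}4&4\\4&-10\end{pmatrix}.
\]
Then $S=V\Lambda V^\intercal$. Define
$\tS=V(\Lambda+\epsilon\Delta)V^\intercal$. Its rows sum to zero, and
its off-diagonal entries are negative for small $\epsilon$, so it is
the Laplacian of a weighted triangle.

The matrices $\Lambda+\Delta$ and $\Lambda-\Delta$ have positive
diagonals and determinants $2$ and $6$. Hence $S$ and $\tS$ are
$\epsilon$-spectrally similar. Likewise, $12I-\Lambda-\epsilon\Delta$
has positive diagonal and determinant $70\epsilon-56\epsilon^2>0$, so
the spectrum of $\tS$ lies in $[0,12]$. Expanding the square in $h$,
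\[
 H(S)-H(\tS)=\epsilon\,
 V\begin{pmatrix}0.40&0.12\\0.12&0.40\end{pmatrix}V^\intercal
 +\cO(\epsilon^2).
\]
On $\bx=V(1,1)^\intercal/\sqrt2$, the two filter outputs thus differ by
$0.52\,\epsilon+\cO(\epsilon^2)$ in norm. For small $\epsilon$, no
coordinate has strictly opposite signs in the two outputs, so taking
absolute values preserves their distance. Lemma~\ref{lem:perm}
completes the proof.
\end{proof}

\subsection{The logarithmic upper bound}\label{app:log}

The argument below adapts the partition method of Nazarov and Peller
\cite[Theorem~2.6]{np} to the kernel $N$, and combines it with the rank
bound of Appendix~\ref{app:filter}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
For $r\le2$ we have $\sqrt r\le1+24\ln r$. By \eqref{eq:key}, it
therefore suffices to show that $\normed{A}_*\le24C\ln r$ for $r\ge3$.

Write $\lambda=e^s$, $\mu=e^t$ and $G(s,t)=N(\lambda,\mu)$. The
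function $G$ is symmetric, $|G|\le C$, and for $s\ne t$,
\[
 \partial_sG=\frac{\sqrt{\lambda\mu}}{\lambda-\mu}
 \Big(\lambda h'(\lambda)-\frac{\lambda+\mu}2h[\lambda,\mu]\Big).
\]
Since $|\lambda-\mu|/\sqrt{\lambda\mu}=2\sinh(|s-t|/2)\ge|s-t|$,
condition \eqref{eq:IL} gives $|\partial_sG|\le2C/|s-t|$.

Fix an integer $m\ge1$. Give row $i$ of $A$ the location
$s_i=\ln\lambda_i$ and the mass $a_i^2$. Give column $j$ the location
$t_j=\ln\mu_j$ and the mass $b_j^2$. Splitting a row or column into
rescaled copies with the same total mass multiplies $A$ by an isometry
or its transpose, and so preserves its nonzero singular values. We may
thus list all rows and columns together in order of location, and cut
the list into $m$ consecutive groups of mass exactly $2/m$.

Let $J_p$ be the interval spanned by group $p$, with length $\ell_p$
and midpoint $c_p$. For a row $i$ in group $p$ and a column $j$ in
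group $q$, set
\[
 B_{ij}=\begin{cases}
 a_iG(c_p,t_j)b_j,&\ell_p\le\ell_q,\\
 a_iG(s_i,c_q)b_j,&\ell_p>\ell_q.
 \end{cases}
\]
In the matrix that keeps only the entries of the first kind, rows in
the same group are multiples of one vector. The same is true of columns
for the second kind. Hence $B$ has rank at most $2m$.

For $\ell_p\le\ell_q$, let $w_{pq}$ be the maximum of
$|G(s,t)-G(c_p,t)|$ over $J_p\times J_q$. It vanishes if $\ell_p=0$,
and otherwise
\[
 w_{pq}\le\min\{2C,\ C\ell_p/\operatorname{dist}(J_p,J_q)\}.
\]
On either side of $J_p$, the $k$th interval of length at least $\ell_p$
lies at distance at least $(k-1)\ell_p$. We use the bound $2C$ for
$q=p$ and for the first such interval on each side, and obtain
\[
 \sum_{q:\,\ell_q\ge\ell_p}w_{pq}^2
 \le12C^2+2C^2\sum_{k\ge1}k^{-2}\le16C^2.
\]
The blocks $(p,q)$ and $(q,p)$ together contribute at most
$(2/m)^2w_{pq}^2$ to $\normed{A-B}_F^2$. Summing over $q$ and then $p$
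gives $\normed{A-B}_F^2\le64C^2/m$.

Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $A$, padded
with zeros. By the Eckart--Young theorem,
$\sum_{k>2m}\tau_k^2\le\normed{A-B}_F^2$ for any $B$ of rank at most
$2m$. Thus $m\tau_{3m}^2\le64C^2/m$, that is, $\tau_{3m}\le8C/m$ for
every $m$. Finally, $\tau_2\le\tau_1\le C$ and $\tau_k=0$ for $k>r$, so
\[
 \frac{\normed{A}_*}{C}\le2+\sum_{m\le r/3}\frac{24}m
 \le26+24\ln\frac r3\le24\ln r.\qedhere
\]
\end{proof}

\subsection{The logarithmic lower bound}\label{app:cube}

The perturbation $D$ below is modeled on the classical example of a
bounded dyadic martingale that becomes large when the signs of its
increments are changed. We choose a filter that performs this change of
signs.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
\emph{The graphs.} The nodes are the points
$z=(z_0,\ldots,z_d)\in\{\pm1\}^{d+1}$. Two nodes that differ only in
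coordinate $k$ are joined by an edge of weight $4^{-k}/2$. The
Laplacian $S$ has orthonormal eigenvectors and eigenvalues
\[
 \bv_\omega(z)=\frac1{\sqrt n}\prod_{k=0}^dz_k^{\omega_k},\qquad
 \lambda_\omega=\sum_{k=0}^d4^{-k}\omega_k,
\]
indexed by $\omega\in\{0,1\}^{d+1}$. Let
$\Omega=\{\omega:\omega_0=1\}$ and
\[
 D(z)=\frac12\sum_{k=1}^d(-1)^kz_k\prod_{j=k+1}^d\frac{1+z_j}2.
\]
The terms before the last index $k\ge1$ with $z_k=-1$ vanish, and the
terms after it alternate between $1$ and $-1$. If there is no such
index, all terms alternate. Hence $|D|\le1$.

Since $D$ does not depend on $z_0$, we may multiply the weight of each
edge in direction $0$ by $1+\epsilon D(z)$. The resulting Laplacian
$\tS=S+\epsilon\Delta$ is $\epsilon$-spectrally similar to $S$, and
both spectra lie in $\cI=[0,2]$ when $\epsilon\le1/2$. Here $\Delta$ is
the projection onto the span of $\{\bv_\omega:\omega\in\Omega\}$
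followed by multiplication by $D$. Expanding the products in $D$ gives
\begin{equation}\label{eq:Delta}
 \bv_\omega^\intercal\Delta\bv_{\omega'}=\tfrac12(-1)^k2^{k-d}
\end{equation}
if $\omega,\omega'\in\Omega$ first differ in coordinate $k$. All other
entries of $\Delta$ in this basis are zero.

\emph{The filter.} Put $\phi(0)=0$ and
\[
 \phi(\lambda_\omega)=-1+\sum_{k=1}^d(-4)^{-k}\omega_k,
 \qquad\omega\in\Omega.
\]
Suppose $\omega,\omega'\in\Omega$ first differ in coordinate $k$. Since
$\sum_{j>k}4^{-j}\le4^{-k}/3$, we have
\[
 |\lambda_\omega-\lambda_{\omega'}|\ge\tfrac23\,4^{-k},\qquad
 \tfrac12\le(-1)^k\phi[\lambda_\omega,\lambda_{\omega'}]\le2.
\]
Interpolate linearly between these points and continue by a constant
after the last one. This gives a $2$-Lipschitz function
$\phi:[0,2]\to[-4/3,0]$.

Let $g(\lambda)=\mathbb E\,\phi(2Y/K)$ be its Bernstein polynomial,
where $Y$ is binomial with parameters $K$ and $\lambda/2$. Then
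$g(0)=0$ and $-4/3\le g\le0$ on $[0,2]$. Also $|g'|\le2$ there, because
$g'$ is an average of difference quotients of $\phi$. Since $2Y/K$ has
mean $\lambda$ and variance at most $1/K$, we have
$|g-\phi|\le2/\sqrt K=4^{-d}/12$. Therefore
\begin{equation}\label{eq:signs}
 (-1)^kg[\lambda_\omega,\lambda_{\omega'}]
 \ge\tfrac12-\tfrac14=\tfrac14.
\end{equation}

Let $M$ be the derivative of $g(S+\epsilon\Delta)$ at $\epsilon=0$.
Applying the product rule to each monomial gives
\[
 \bv_\omega^\intercal M\bv_{\omega'}
 =g[\lambda_\omega,\lambda_{\omega'}]\,
  \bv_\omega^\intercal\Delta\bv_{\omega'}.
\]
Every $\bv_\omega$ equals $n^{-1/2}$ at the node $o=(1,\ldots,1)$, and
exactly $2^d\cdot2^{d-k}$ ordered pairs in $\Omega$ first differ in
coordinate $k$. By \eqref{eq:Delta} and \eqref{eq:signs},
\[
 M_{oo}\ge\frac1n\sum_{k=1}^d2^{2d-k}\cdot\frac{2^{k-d}}8=\frac d{16}.
\]
Perturbing the indicator vector of $o$, we obtain a unit vector $\bx$
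with strictly positive entries and $\normed{M\bx}_2>d/20$.

\emph{The network.} Let every filter have response $h=1+\gamma g$, with
$0<\gamma\le1/2$. On $[0,2]$ we have $0\le h\le h(0)=1$, and
\eqref{eq:IL} holds with $C=4\gamma$. For small $\gamma$ and
$\epsilon$, the vectors $H(S)^l\bx$ and $H(\tS)^l\bx$, $l\le L$, have
positive entries. The ReLUs then act as the identity, and each output
feature on $\tS$ equals $f^{L-1}H(\tS)^L\bx$. Its derivative at
$\epsilon=0$ is
\[
 \gamma f^{L-1}\sum_{l=0}^{L-1}H(S)^lMH(S)^{L-1-l}\bx.
\]
As $\gamma\to0$, the sum tends to $LM\bx$. We may therefore fix
$\gamma$ so that this derivative has norm strictly greater than
$\gamma f^{L-1}Ld/20=\frac d{80}CLf^{L-1}$. This proves the claim about
each feature for all small $\epsilon$. There are $f$ equal output
features, so Lemma~\ref{lem:perm} gives the last assertion.
\end{proof}

\end{document}
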